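\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{prob}{Problem}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\QQ}{{\mathbb Q}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\FF}{{\mathbb F}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cI}{{\mathcal I}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cQ}{{\mathcal Q}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\ol}{\overline}
\newcommand{\reach}{\cS \overset{\cS}{\longrightarrow} \cF_0}

\begin{document}

\title[Undecidability of Reach Control on Simplices]{Undecidability of Single-Input Reach Control on Simplices of Large Dimension}
\author{Claude}
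\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the reach control problem for an affine system on one simplex, with unconstrained inputs and no assumption on the location of possible equilibria. We show that there is an integer $n_0$ with the following property. For every fixed controllable system with rational data and a controllability index at least $n_0$, no algorithm decides on which simplices with rational vertices the problem is solvable. The single-input chain of $n_0$ integrators is such a system. The result holds both for open-loop controls and for piecewise affine feedback, and it persists when the invariance conditions are strictly solvable. The proof identifies a family of simplices on which solvability is governed by one scalar convolution inequality, and then encodes a universal register machine in that inequality.
\end{abstract}

\maketitle

\section{Introduction}
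\label{sec:intro}

This paper concerns the existence of a general solvability test for the {\em reach control problem} (RCP). In RCP an affine control system is given on a simplex, and every initial state must be driven out through a designated facet without first crossing another one. The problem originates in \cite{HVS01} and took its present form in \cite{HVS06,RB06}. It is the elementary step in a method of control synthesis in which a constrained state space is triangulated and its simplices are traversed in a prescribed order.

A central aim of the theory has been to characterize solvability in terms of the problem data. For affine feedback this was done in \cite{HVS06,RB06}. For wider classes of controls, the main results assume that the possible equilibria in the simplex form a face. Under that assumption continuous feedback is no stronger than affine feedback \cite{MEB10}. Broucke and Ganness \cite{BG} then treated open-loop controls: they derived necessary conditions at the vertices, and used their reach control indices to construct a piecewise affine feedback when these conditions hold. Other work covers systems with $n-1$ inputs \cite{LB}, affine feedback for single-input systems \cite{SB14}, and obstructions to affine feedback when the assumption is dropped \cite{OB15,MOB16}. No test for the general problem has emerged. We prove that none exists, even with one input.

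Undecidability is familiar for hybrid systems, where the different cells of the state space supply the branches of a program \cite{AMP}. For linear systems in discrete time, reachability is undecidable with non-convex control sets, while for convex control sets it is at least as hard as certain open problems on linear recurrences \cite{FOPSW}. Hardness and conditional decidability results in continuous time appear in \cite{DP21}. Global stability under linear model predictive control was recently shown to be undecidable \cite{LOF}. These results do not settle RCP, which has one convex cell, one continuous-time linear system, and a control that may be chosen freely.

\section{Contributions}

We show that RCP is undecidable for {\em every} controllable system with rational data whose largest controllability index exceeds an absolute constant (Theorem~\ref{thm:main}). The system is fixed and only the simplex varies. From an input to a universal machine we compute a simplex with rational vertices. If the machine halts, then a piecewise affine feedback solves RCP. If it does not halt, then from some initial state no open-loop control can even touch the exit facet while staying in the simplex. The conclusion is therefore insensitive to the precise definition of exit. One consequence is that the subdivision method of \cite{BG}, which uses at most $n/2+1$ simplices, cannot be extended to general simplices with any computable bound on the number of pieces (Corollary~\ref{cor:cover}).

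We describe the argument informally. Place an equilibrium on the exit facet and on three other facets. The remaining facets can be arranged so that every state either exits or can be brought close to this equilibrium. Exit from its vicinity is impossible exactly when the distance to the exit facet is a nonnegative combination of past distances to the other three facets. Such a combination amounts to a pair of functions $\mu_1,\mu_2$ on $[0,\infty)$ with
\begin{equation}
\label{eq:conv}
\mu_1 \ge 0, \qquad \mu_2 \ge 0, \qquad
\mu_1 + \mu_2 + \kappa_1 * \mu_1 + \kappa_2 * \mu_2 \le g ,
\end{equation}
where $\kappa_1,\kappa_2,g$ are trigonometric polynomials determined by the facets. Because there is one input, there is only one constraint coupling the unknowns.

The difficulty is to make this one constraint carry out a computation. We regard $\kappa_1$ and $\kappa_2$ as two banks of oscillators, into which $\mu_1$ and $\mu_2$ write. The function $g$ is chosen so that the constraint, sampled on a grid of times, forces each $\mu_i$ to vanish outside prescribed windows. One bank thus holds its contents while the other is rewritten. A combination of aliased frequencies can vanish on this grid and still be visible on a second grid, and such combinations store the data. On the second grid, the Chinese remainder theorem lets us impose prescribed linear inequalities between the two banks. Finally, an algebraic choice of the phases of the two grids makes all problem data rational.

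Several ingredients are borrowed. The encoding of a register machine by an arithmetic map is Conway's \cite{CONWAY}. The windows rest on the cancellation of oscillations by positive impulses, as in posicast control \cite{SMITH}, and on the difference formula for trigonometric splines \cite{SCH}. The feedback is a polyhedral form of the patchy feedback of Ancona and Bressan \cite{AB99}; see \cite{PRIULI} for state constraints.

Section~\ref{sec:back} states the problem. Section~\ref{sec:conditions} relates it to \eqref{eq:conv}, and Section~\ref{sec:pwa} constructs the feedback. Section~\ref{sec:registers} encodes a computation in \eqref{eq:conv} and ends with the main result. Section~\ref{sec:examples} contains two examples. Two supporting lemmas are proved in the Appendix.

{\em Notation.} For a vector $x$, $x \succeq 0$ means that all entries are nonnegative. We write $D = d/dt$ and $(\kappa*\mu)(t) = \int_0^t \kappa(t-\tau)\mu(\tau)\,d\tau$. A {\em rational trigonometric polynomial} is a finite sum of terms $\alpha\cos\omega t + \beta\sin\omega t$ with $\alpha,\beta,\omega \in \QQ$. A {\em solution} of \eqref{eq:conv} is a locally integrable pair satisfying it almost everywhere on $[0,\infty)$.

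\section{Problem Statement}
\label{sec:back}

Let $\cS = \{ x \in \RR^n ~|~ \lambda_i(x) \ge 0,\ i = 0,\ldots,n \}$ be an $n$-dimensional simplex, where the $\lambda_i$ are affine functions. Its facets are $\cF_i = \cS \cap \{\lambda_i = 0\}$, and $\cF_0$ is the {\em exit facet}. Put $I = \{1,\ldots,n\}$. On $\cS$ we consider
\begin{equation}
\label{eq:sys}
\dot x = Ax + Bu + a, \qquad u \in \RR^m,
\end{equation}
where $B$ has rank $m$. Open-loop controls are measurable and locally bounded.

A vector $y$ {\em points inward} at $x \in \cS$ if $\nabla\lambda_i \cdot y \ge 0$ for each $i \in I$ with $x \in \cF_i$. It {\em points strictly inward} if these inequalities are strict. The {\em invariance conditions} are (strictly) solvable if at each vertex some control value gives a velocity that points (strictly) inward. We use the formulation of \cite{BG}.

\begin{prob}[RCP]
\label{prob0}
Find a feedback $u = f(x)$ with the following properties.
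\begin{enumerate}
\item[(i)] Each closed-loop trajectory starting in $\cS$ stays in $\cS$ on some interval $[0,T]$, lies in $\cF_0$ at time $T$, and is outside $\cS$ on some interval $(T,T+\gamma)$.
\item[(ii)] The closed-loop speed is bounded away from zero on $\cS$.
\item[(iii)] The closed-loop velocity points inward at every $x \in \cS$.
\end{enumerate}
\end{prob}

When these hold we write $\reach$. For solvability by open-loop controls, one control is chosen for each initial state and the same properties are required along the resulting trajectories.

A feedback is {\em piecewise affine} if it is affine on each simplex of a finite triangulation of $\cS$. As in \cite{BG}, a priority order on the simplices resolves its value on common faces. A closed-loop trajectory is a continuous curve whose right derivative equals the closed-loop velocity at all times. The affine law in force at the moment of exit is continued beyond $\cF_0$.

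\begin{defn}
A state $x \in \cS$ is {\em trapped} if no open-loop trajectory starting at $x$ reaches $\cF_0$ while remaining in $\cS$.
\end{defn}

A trapped state rules out solvability by any class of controls. The possible equilibria in $\cS$ form the set $\cG = \{ x \in \cS ~|~ Ax + a \in \operatorname{Im} B \}$. The standing assumption of \cite{MEB10,BG} is that $\cG$ is empty or a face of $\cS$. We do not impose it.

\section{Conditions for Solvability}
\label{sec:conditions}

In this section we associate a simplex with \eqref{eq:conv} and determine when its states can exit.

\begin{assum}
\label{assum1}
The functions $\kappa_1,\kappa_2,g$ are rational trigonometric polynomials such that:
\begin{enumerate}
\item[(A1)] $\kappa_1$ and $\kappa_2$ are linearly independent and have zero constant term.
\item[(A2)] $g$ has a nonzero constant term.
\end{enumerate}
\end{assum}

Let $\Omega$ be a finite set of positive rationals containing all positive frequencies of these three functions, and let $n_1 \ge 2|\Omega|+2$. Define the monic polynomial of degree $n_1-1$
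\[
\Pi(s) = s^{\,n_1-1-2|\Omega|} \prod_{\omega \in \Omega} (s^2+\omega^2).
\]
The Laplace transforms of $g,\kappa_1,\kappa_2$ are $q_0/\Pi$, $q_1/\Pi$, $q_2/\Pi$, where the $q_i$ are rational polynomials of degree less than $n_1-1$.

Let $(A_0,B_0)$ be a pair in Brunovsk\'y form on $\RR^n$ whose first chain has length $n_1$. Thus the first $n_1$ states are $y, Dy,\ldots,D^{n_1-1}y$, and $u_1 = D^{n_1}y$. Define linear forms in the state by
\begin{equation}
\label{eq:forms}
\lambda_0 = q_0(D)y, \qquad \lambda_i = (\Pi+q_i)(D)y \quad (i=1,2), \qquad \lambda_3 = \Pi(D)y.
\end{equation}
Along a trajectory of $(A_0,B_0)$ starting at the origin, with $w(t) := \lambda_3(x(t))$, we have
\begin{equation}
\label{eq:io}
\lambda_0 = g * w, \qquad \lambda_i = w + \kappa_i * w \quad (i=1,2).
\end{equation}

The forms \eqref{eq:forms} are linearly independent by Assumption~\ref{assum1}. Complete them to a basis by rational linear forms $\ell_4,\ldots,\ell_{n-1}$. Set $\lambda_i = 1+\ell_i$ for $4 \le i < n$ and $\lambda_n = n - \sum_{i<n}\lambda_i$. These functions define a simplex $\cS$ with rational vertices. The origin lies in $\cF_0 \cap \cdots \cap \cF_3$, and $\lambda_i(0) \ge 1$ for $i \ge 4$.

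Take $u^* = (u_1^*,0,\ldots,0)$. For $x \in \cF_i$ and $l \in \RR$,
\[
\nabla\lambda_i \cdot (A_0x - lx + B_0u^*) = \nabla\lambda_i \cdot (A_0x + B_0u^*) + l\,\lambda_i(0).
\]
For $i = 1,2,3$ this equals $\lambda_i(A_0x) + u_1^*$. Choose an integer $u_1^*$ that makes it positive on these three facets. Then choose an integer $L$ that makes it positive on $\cF_4,\ldots,\cF_n$ for every $l \ge L-1$. Both choices can be computed from the vertices. Our control system on $\cS$ is
\begin{equation}
\label{eq:shift}
\dot x = A_0 x - Lx + B_0u.
\end{equation}
With $u = u^*$ its velocity points strictly inward everywhere on $\cS$. Note that $x(t)$ is a trajectory of \eqref{eq:shift} if and only if $e^{Lt}x(t)$ is a trajectory of $(A_0,B_0)$. This scaling preserves the signs of $\lambda_0,\ldots,\lambda_3$.

\begin{lem}
\label{lem:trap}
Suppose Assumption~\ref{assum1} holds. If \eqref{eq:conv} has a solution, then \eqref{eq:shift} has a trapped state in $\cS$.
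\end{lem}

\begin{proof}
Let $\mu_3 \ge 0$ be the slack in \eqref{eq:conv}, so that
\[
g = \mu_1+\mu_2+\mu_3 + \kappa_1*\mu_1 + \kappa_2*\mu_2 .
\]
The sum $\mu_1+\mu_2+\mu_3$ cannot vanish almost everywhere on an interval. On such an interval $g$ would agree with a trigonometric polynomial with zero constant term, contrary to (A2). Convolving with $w$ and using \eqref{eq:io} gives
\begin{equation}
\label{eq:identity}
\lambda_0 = \mu_1*\lambda_1 + \mu_2*\lambda_2 + \mu_3*\lambda_3
\end{equation}
along every trajectory of $(A_0,B_0)$ from the origin.

Start \eqref{eq:shift} at the origin with $u = u^*$. For some $\tau > 0$, all $\lambda_i$, $i \in I$, are positive on $(0,\tau]$. Let $x^*$ be the state at time $\tau$. Continue with any control that keeps $\lambda_1,\lambda_2,\lambda_3 \ge 0$ up to a time $T \ge \tau$, and put $\tilde x(t) = e^{Lt}x(t)$. By \eqref{eq:identity},
\[
\lambda_0(\tilde x(T)) \ge \int_0^\tau \sum_{i=1}^3 \mu_i(T-t)\,\lambda_i(\tilde x(t))\,dt > 0 .
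\]
The case $T = \tau$ shows that $x^* \in \cS$, and the general case shows that $x^*$ is trapped.
\end{proof}

For the converse, call a trajectory $\phi$ on $[0,T]$ an {\em exit path} if its control is continuous with $u(0) = u^*$, if $\lambda_i(\phi(t)) > 0$ for all $i \in I$ and $t \in (0,T]$, and if $\lambda_0(\phi(T)) < 0$.

\begin{lem}
\label{lem:path}
Suppose Assumption~\ref{assum1} holds. If \eqref{eq:conv} has no solution, then \eqref{eq:shift} has an exit path from every $x \in \cS$.
\end{lem}

\begin{proof}
Let $c = \max_i \|\kappa_i\|_\infty$. By Gronwall's inequality, a solution of \eqref{eq:conv} on $[0,T]$ satisfies $\mu_1+\mu_2 \le \|g\|_\infty e^{ct}$. If solutions existed for every $T$, a diagonal weak limit would be a solution on $[0,\infty)$. So for some $T$ the function $g$ lies outside the convex cone
\[
\{ \mu_1+\mu_2+\mu_3+\kappa_1*\mu_1+\kappa_2*\mu_2 ~|~ 0 \le \mu_i \in L^2(0,T) \}.
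\]
This cone is closed in $L^2(0,T)$. Indeed, Gronwall's inequality bounds the norms of the $\mu_i$ by a multiple of the norm of the element they represent, so we may pass to weak limits. Separate $g$ from the cone, and write the separating function as $w(T-\cdot)$. We obtain $w \in L^2(0,T)$ with
\[
w \ge 0, \qquad w + \kappa_i * w \ge 0 \quad (i=1,2), \qquad (g*w)(T) < 0 .
\]
These inequalities survive convolution with a nonnegative mollifier supported in $(0,\varepsilon)$, for small $\varepsilon$. We may thus take $w$ smooth and zero near $t=0$.

Solve $\Pi(D)y = w$ from rest, leave the other chains at zero, and multiply the resulting state by $e^{-Lt}$. By \eqref{eq:io} we get a trajectory $\ol x$ of \eqref{eq:shift} from the origin with $\lambda_1,\lambda_2,\lambda_3 \ge 0$ and $\lambda_0(\ol x(T)) < 0$. Its control is continuous and zero near $t=0$. After multiplying $\ol x$ by a small positive number, we also have $\lambda_i(\ol x(t)) \ge 1/2$ for $i \ge 4$. Extend $\ol x$ by zero to $t<0$.

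Now let $x \in \cS$. Let $z$ solve $\dot z = A_0z - (L-1)z + B_0u^*$ with $z(0) = x$. Then $\phi(t) = e^{-t}z(t)$ solves \eqref{eq:shift} with control $e^{-t}u^*$, and
\[
\lambda_i(\phi(t)) = e^{-t}\lambda_i(z(t)) + (1-e^{-t})\lambda_i(0).
\]
The velocity of $z$ points strictly inward. Hence all $\lambda_i(z(t))$, $i \in I$, are positive for $t>0$ while $z$ stays in $\cS$, and for a short time afterwards. If $z$ leaves $\cS$, an initial segment of $\phi$ is therefore an exit path. Otherwise $\phi(t) \to 0$. In that case $\phi(t) + \ol x(t-T_1)$, $0 \le t \le T_1+T$, is an exit path for large $T_1$.
\end{proof}

\section{Piecewise Affine Feedback}
\label{sec:pwa}

We next turn exit paths into a feedback. We cover $\cS$ by small simplices, on each of which a constant control drives all states toward one facet, and we order them in the manner of \cite{AB99}. The distance estimate in the proof is the usual one from the theory of invariant sets \cite{CLARKE}.

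\begin{lem}
\label{lem:pwa}
Consider \eqref{eq:sys} on a simplex $\cS$. Suppose that $Ax+Bu^*+a$ points strictly inward at every $x \in \cS$, and that there is an exit path from every $x \in \cS$. Then $\reach$ by piecewise affine feedback. The closed-loop trajectories are unique and switch finitely many times.
\end{lem}

\begin{proof}
A {\em patch} consists of an open $n$-simplex $\cQ$ that meets $\cS$, a facet of $\ol\cQ$ called the base, and a control value $u$, such that:
\begin{enumerate}
\item[(P1)] On all of $\ol\cQ$, the vector $Ax+Bu+a$ has negative inner product with the outward normal of each facet of $\ol\cQ$ other than the base.
\item[(P2)] This vector points strictly inward at each point of $\cS \cap \ol\cQ$.
\end{enumerate}
A {\em chain} is a finite list of patches $(\cQ^k,u^k)$ in which the intersection of $\cS$ with the base of $\cQ^k$ lies in $\cQ^1 \cup \cdots \cup \cQ^{k-1}$, for each $k$. A concatenation of chains is a chain. Let $\cK$ be the compact set of points of $\cS$ that lie in no patch of any chain. Every compact subset of $\cS \setminus \cK$ is covered by one chain.

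We claim that $\cK$ is empty. If not, take an exit path $\phi$ from a point of $\cK$, with control $u(\cdot)$. Let $t_0$ be its last time in $\cK$, and let $d(t)$ be its distance to $\cK$. By Gronwall's inequality there are times $t > t_0$, arbitrarily close to $t_0$, with $d'(t) > \|A\|d(t)$. For such a $t$, let $z \in \cK$ be nearest to $\phi(t)$ and put
\[
h = (\phi(t)-z)/d(t), \qquad y = Az + Bu(t) + a .
\]
Since $d'(t) = h\cdot\dot\phi(t)$, we have $h \cdot y > 0$. For $t$ close to $t_0$, the vector $y$ also points strictly inward at $z$. Indeed, if $t_0>0$ then $z$ lies on no $\cF_i$ with $i \in I$, and if $t_0=0$ then $u(t)$ is close to $u^*$.

Let $\cQ^0$ be an open simplex with a vertex at $-y$, whose opposite facet is orthogonal to $h$ and contains $y$ in its relative interior. Take that facet as the base. For small $\delta>0$, the simplex $z+\delta\cQ^0$ with control $u(t)$ is a patch containing $z$. Its base lies in the open ball of radius $d(t)$ about $\phi(t)$, and so misses $\cK$. Cover the part of the base in $\cS$ by a chain and append the new patch. This contradicts $z \in \cK$.

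Hence one chain covers $\cS$. On the union of its closed patches define
\[
k(x) = \min\{ k ~|~ x \in \ol{\cQ^k} \}, \qquad f(x) = u^{k(x)} .
\]
Triangulate $\cS$ compatibly with the hyperplanes bounding the patches. Then $k(\cdot)$ is constant in the interior of each simplex. Since each $\cS \cap \ol{\cQ^k}$ is $n$-dimensional, the value of $k(\cdot)$ on a common face is the least of its values in the incident simplices. So $f$ is a piecewise affine feedback. Properties (ii) and (iii) follow from (P1) and (P2).

Let $x \in \cS$ and $k = k(x)$. Then $x$ is not on the base of $\cQ^k$. By (P1) and (P2), the trajectory from $x$ keeps the index $k$ for a positive time, during which $\lambda_i>0$ for $i \in I$. This also gives uniqueness. Under the constant control $u^k$ it would reach the base in finite time. Consequently it either leaves $\cS$ or reaches a point of smaller index. After finitely many switchings it leaves $\cS$. Immediately after the first exit time it is an analytic arc with $\lambda_i>0$ for $i \in I$. Thus $\lambda_0$ vanishes at the exit time and is negative on a following interval, which is (i).
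\end{proof}

Lemmas~\ref{lem:trap}, \ref{lem:path}, and \ref{lem:pwa} together give an exact criterion for our family of simplices.

\begin{thm}
\label{thm:criterion}
Suppose Assumption~\ref{assum1} holds. For system \eqref{eq:shift} on the simplex of Section~\ref{sec:conditions}, the following are equivalent:
\begin{enumerate}
\item $\reach$ by piecewise affine feedback.
\item $\reach$ by open-loop controls.
\item No state of $\cS$ is trapped.
\item Inequality \eqref{eq:conv} has no solution.
\end{enumerate}
\end{thm}

\section{Registers and Undecidability}
\label{sec:registers}

We now show that solvability of \eqref{eq:conv} is undecidable. We start from a problem in discrete time with many constraints. The proof of the first lemma is in the Appendix.

\begin{lem}
\label{lem:rec}
Fix a universal register machine. There are an integer $d$, matrices $E,E'$ with entries in $\{0,1,-1\}$, and an algorithm that assigns to each input of the machine a rational vector $\xi \in [0,1]^d$, with the following properties. If the machine halts, then
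\begin{equation}
\label{eq:rec}
\xi_0 = \xi, \qquad E\xi_r + E'\xi_{r+1} \succeq 0 \quad (r \ge 0)
\end{equation}
has no solution in $\RR^d$. If it does not halt, then \eqref{eq:rec} has a solution in $[0,1]^d$.
\end{lem}

\subsection{Sampling times}

We use $J = 2d$ {\em registers}. Registers $1,\ldots,d$ form bank~1, which will hold $\xi_r$ for even $r$. The others form bank~2, which will hold $\xi_r$ for odd $r$. Write $i(j)$ for the bank of register $j$. Choose distinct primes $p_1,\ldots,p_J \ge 5$ and put
\[
P = p_1 \cdots p_J, \qquad K = 14P, \qquad \FF = \QQ\bigl(\cos\tfrac{2\pi}{K},\sin\tfrac{2\pi}{K}\bigr).
\]
Let $\cT$ be the ring of trigonometric polynomials with frequencies in $\frac1K\ZZ$ and coefficients in $\FF$. It is invariant under translation by $2\pi$.

The next lemma, also proved in the Appendix, allows us to work in $\cT$ and return to rational coefficients at the end.

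\begin{lem}
\label{lem:interp}
There are distinct $\vartheta_1,\vartheta_2 \in (0,\pi/2)$ such that the set $\Sigma = \{\pm\vartheta_1,\pm\vartheta_2\} + 2\pi\ZZ$ has the following properties.
\begin{enumerate}
\item[(a)] Some rational trigonometric polynomial $Z \ge 0$ vanishes exactly on $\Sigma$, and $Z''>0$ there.
\item[(b)] For each $\varphi \in \cT$ there is a rational trigonometric polynomial $\widetilde\varphi$ with the same values and first derivatives on $\Sigma$.
\item[(c)] For $i=1,2$ there is $\chi_i \in \cT$ that equals $1$ on $\pm\vartheta_i + 2\pi K\ZZ$ and $0$ on the rest of $\Sigma$, with $\chi_i' = 0$ on $\Sigma$.
\end{enumerate}
\end{lem}

Our two grids are $t_k = 2\pi k + \vartheta_1$ and $t_k' = 2\pi k+\vartheta_2$. For register $j$ define
\[
\epsilon_j(k) = (-1)^k\,\frac{\sin(2\pi k/p_j)}{\sin(2\pi/p_j)}, \qquad
U_j(t) = \sum_{k=0}^{K-1}\epsilon_j(k)\,\chi_2(t-2\pi k).
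\]
The signal $U_j \in \cT$ represents the value $1$ in that register. It satisfies
\begin{equation}
\label{eq:unit}
U_j(2\pi k\pm\vartheta_1) = 0, \qquad U_j(2\pi k\pm\vartheta_2) = \epsilon_j(k), \qquad U_j'|_\Sigma = 0 .
\end{equation}
From the recurrence satisfied by $\epsilon_j$, it inherits the relation
\begin{equation}
\label{eq:three}
\varphi(t+2\pi) + 2\cos(2\pi/p_j)\,\varphi(t) + \varphi(t-2\pi) = 0 .
\end{equation}
A trigonometric polynomial satisfies \eqref{eq:three} exactly when its frequencies lie in $\pm\omega_j+\ZZ$, where $\omega_j = \frac12-\frac1{p_j}$. We can therefore choose $\Lambda$ so that each $U_j$ belongs to
\[
\cV_j = \operatorname{span}\{ \cos(\omega_j+l)t,\ \sin(\omega_j+l)t ~|~ l \in \ZZ,\ |l| \le \Lambda \}.
\]
The numbers $|\omega_j+l|$ are nonzero and pairwise distinct. Define
\begin{equation}
\label{eq:kernels}
\psi_j(t) = \sin\omega_jt + \eta\sum_{0<|l|\le\Lambda}\sin(\omega_j+l)t, \qquad
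\kappa_i = \sum_{j:\ i(j)=i}\psi_j .
\end{equation}
Since $0<\omega_j<\frac12$, we can fix a small rational $\eta>0$ such that every $\psi_j$ is positive on $(0,2\pi]$. The kernels $\kappa_1,\kappa_2$ are rational and satisfy (A1).

\subsection{Windows}

For $r \ge 0$ put $k_r = \lfloor 7r/2\rfloor P$. The $r$th {\em window} is the interval $W_r = (t_{k_r},t_{k_r+1})$. We assign it to the bank that is to hold $\xi_{r+1}$. The next lemma is the key step: inequalities on the first grid confine each unknown to its own windows.

\begin{lem}
\label{lem:lock}
For $i=1,2$, let $\mu_i,\mu_i^* \ge 0$ be locally integrable, with $\mu_i^*$ zero outside the windows of bank $i$. Suppose that
\begin{equation}
\label{eq:lock}
\sigma(k) := \sum_{i=1}^2 \bigl(\kappa_i*(\mu_i-\mu_i^*)\bigr)(t_k) \le 0, \qquad k \ge 0 .
\end{equation}
Then $\mu_i$ vanishes almost everywhere outside the windows of bank $i$.
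\end{lem}

\begin{proof}
Extend $\mu_i$, $\mu_i^*$, and $\sigma$ by zero to negative arguments. On sequences indexed by $\ZZ$ define
\[
(\Delta_jy)(k) = y(k-1) + 2\cos(2\pi/p_j)\,y(k) + y(k+1),
\]
and put $\Delta = \prod_j\Delta_j$ and $R_j = \prod_{l\ne j}\Delta_l$. These operators commute and are symmetric. Because $p_j \ge 5$, the value $(\Delta y)(k)$ is a combination with strictly positive coefficients of the values of $y$ on $[k-J,k+J]$. The same holds for $(R_jy)(k)$ on $[k-J+1,k+J-1]$. We call these intervals stencils.

Let $\psi_j^+$ equal $\psi_j$ on $[0,\infty)$ and zero elsewhere. Since $\psi_j$ is odd and satisfies \eqref{eq:three}, the function
\[
N_j(t) := \psi_j^+(t+2\pi) + 2\cos(2\pi/p_j)\,\psi_j^+(t) + \psi_j^+(t-2\pi)
\]
equals $\psi_j(2\pi-|t|)>0$ for $|t|<2\pi$, and is zero otherwise. Therefore
\begin{equation}
\label{eq:hat}
\Delta\sigma = \sum_j R_jm_j, \qquad
m_j(k) := \int N_j(t_k-t)\bigl(\mu_{i(j)}-\mu^*_{i(j)}\bigr)(t)\,dt .
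\end{equation}
Call $k$ {\em open} for $j$ if $t_k$ is an endpoint of a window of bank $i(j)$. If $k$ is not open for $j$, then $\mu^*_{i(j)}$ vanishes on $(t_{k-1},t_{k+1})$, so $m_j(k) \ge 0$. Every grid interval that is not a window of bank $i(j)$ has an endpoint that is not open for $j$. It thus suffices to prove that $m_j(k)=0$ whenever $k \ge -1$ is not open for $j$.

Fix $\ol r \ge 0$. We construct a finitely supported multiplier $y$. For $0 \le r \le \ol r$ consider the block $G_r = [k_r-J+1,k_r+J]$ of $2J$ integers. The $2J$ numbers $(R_jy)(k_r)$ and $(R_jy)(k_r+1)$ depend only on $y|_{G_r}$, and they are linearly independent functionals of it. To see this, identify operators with Laurent polynomials in the shift $z$. A relation $\sum_j(\alpha_j+\beta_jz)R_j(z)=0$, evaluated at the two roots of $\Delta_j$, gives $\alpha_j=\beta_j=0$. So we can choose $y$ on $G_r$ such that
\[
(R_jy)(k_r) = (R_jy)(k_r+1) =
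\begin{cases}
0 & \text{if $W_r$ is assigned to bank $i(j)$},\\
1 & \text{otherwise.}
\end{cases}
\]
Set $y=Y$ at all other integers of $[-P,k_{\ol r}+P]$, and $y=0$ elsewhere.

Since $J<P$ and $k_{r+1}-k_r \ge 3P$, both neighbors of each block carry the value $Y$. The only stencils contained in a block are those just prescribed. Any other stencil that meets a block contains one of its neighbors, and gives a positive value when $Y$ is large. A stencil that meets no block sees only the values $0$ and $Y$. For large $Y$ we conclude that $\Delta y \ge 0$ and $R_jy \ge 0$ everywhere. Moreover, $R_jy$ vanishes at all indices open for $j$, including those with $r>\ol r$, and is positive at all other indices of $[-P,k_{\ol r}+P]$.

By \eqref{eq:lock}, \eqref{eq:hat}, and summation by parts,
\[
0 \ge \sum_k(\Delta y)(k)\,\sigma(k) = \sum_j\sum_k (R_jy)(k)\,m_j(k).
\]
Every term on the right is nonnegative, so every term is zero. Since $\ol r$ is arbitrary, the result follows.
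\end{proof}

We next choose the reference functions $\mu_i^*$. Let $W_r' = 2\pi k_r + [\frac{2\pi}3,\frac{4\pi}3] \subset W_r$, and let $i$ be the bank of $W_r$. Define
\[
\Psi_r\nu = \int_{W_r'}\kappa_i(\cdot-t)\,\nu(t)\,dt, \qquad \nu \in L^\infty(W_r').
\]
The map $\Psi_r$ is onto $\bigoplus_{i(j)=i}\cV_j$. Indeed, a functional that annihilates its range annihilates all translates of $\kappa_i$, by analyticity. These translates span the space because each of its frequencies occurs in $\kappa_i$.

We have $W'_{r+2} = W_r'+14\pi P$ and $\kappa_i(t-14\pi P) = -\kappa_i(t)$, since $7P$ is odd. Thus $\Psi_{r+2} = -\Psi_r$ after translation of the argument $\nu$. Consequently there is a constant $\Gamma$, independent of $r$, such that
\begin{equation}
\label{eq:write}
\Bigl\{ \sum_{i(j)=i} z_jU_j ~\Big|~ |z_j| \le 1 \Bigr\} \subset \{ \Psi_r\nu ~|~ \|\nu\|_\infty \le \Gamma \}.
\end{equation}
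By surjectivity, we can perturb the constant $\Gamma+1$ to obtain $\nu_0,\nu_1 \ge \Gamma$ such that $\Psi_0\nu_0$ and $\Psi_1\nu_1$ are rational. Let $\nu_{r+2}$ be the translate of $\nu_r$ to $W'_{r+2}$. Define $\mu_i^* = \nu_r$ on each $W_r'$ belonging to bank $i$, and $\mu_i^*=0$ elsewhere.

For $k \ge 0$ put $\Phi_k = \sum_{r:\,k_r<k}\Psi_r\nu_r$. These are rational elements of $\cT$. Any four consecutive summands cancel and $k_{r+4}=k_r+K$, so $\Phi_{k+K}=\Phi_k$. By construction,
\begin{equation}
\label{eq:carrier}
\sum_i(\kappa_i*\mu_i^*)(t) = \Phi_k(t) \qquad \text{for } t \ge 0,\ |t-2\pi k| \le \tfrac{2\pi}3 .
\end{equation}

\subsection{Tests}

With $\xi_r$ and $\xi_{r+1}$ placed in their banks, each row of \eqref{eq:rec} at step $r$ reads $\sum_jc_jz_j \ge 0$. Here $z_j$ is the value of register $j$, and $c_j \in \{0,1,-1\}$. By the Chinese remainder theorem there are unique $k,k' \in [k_r+2,k_r+2P+1]$ with
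\[
k \text{ even}, \quad k \equiv c_j \pmod{p_j}, \qquad
k' \text{ odd}, \quad k' \equiv -c_j \pmod{p_j}
\]
for all $j$. Writing $\gamma_j(k) = (-1)^k\cos(2\pi k/p_j)$, we have
\begin{equation}
\label{eq:test}
\epsilon_j(k) = \epsilon_j(k') = c_j, \qquad \gamma_j(k) + \gamma_j(k') = 0 .
\end{equation}
The times $t_k'$ and $t'_{k'}$ lie between $W_r$ and $W_{r+1}$. Let $\cI$ be the set of all these {\em test indices}, over all rows and all $r$. For $k \ge 0$, we have $k \in \cI$ if and only if $k+K \in \cI$.

Fix an integer $M \ge \max_k\sum_j|\epsilon_j(k)|$. Put $M_k=0$ for $k \in \cI$ and $M_k=M$ otherwise. Define $g^\circ \in \cT$ by
\[
g^\circ(t) = \sum_{k=0}^{K-1}\Bigl[(\chi_1+\chi_2)(t-2\pi k)\,\Phi_k(t) + M_k\,\chi_2(t-2\pi k)\Bigr].
\]
For rational $\xi \in [0,1]^d$ with entries $\xi^1,\ldots,\xi^d$, use Lemma~\ref{lem:interp} to form the rational trigonometric polynomial
\begin{equation}
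\label{eq:g}
g_\xi = \widetilde{g^\circ} + \sum_{j=1}^d\xi^j\,\widetilde U_j + CZ .
\end{equation}

\begin{thm}
\label{thm:conv}
There is an integer $C$ such that the following hold for every rational $\xi \in [0,1]^d$, with kernels \eqref{eq:kernels} and $g=g_\xi$.
\begin{enumerate}
\item[(a)] Assumption~\ref{assum1} is satisfied.
\item[(b)] If \eqref{eq:conv} has a solution, then \eqref{eq:rec} has a solution in $\RR^d$.
\item[(c)] If \eqref{eq:rec} has a solution in $[0,1]^d$, then \eqref{eq:conv} has a solution.
\end{enumerate}
\end{thm}

\begin{proof}
Part (a) holds for large $C$ because $Z$ has a positive constant term. Given $\mu_1,\mu_2$, write $s = g_\xi - \sum_i\kappa_i*\mu_i$. This function is continuous, and the last inequality of \eqref{eq:conv} says $\mu_1+\mu_2 \le s$.

(b) A solution has $s \ge 0$ everywhere. By \eqref{eq:unit}, \eqref{eq:carrier}, and \eqref{eq:g}, we have $s(t_k) = -\sigma(k)$. Lemma~\ref{lem:lock} therefore confines each $\mu_i$ to its windows. Put $\xi^j=0$ for $j>d$, and define the content of register $j$ after $W_r$ by
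\[
\varphi_j^r = \xi^jU_j - \int_0^{t_{k_r+1}}\psi_j(\cdot-t)\bigl(\mu_{i(j)}-\mu^*_{i(j)}\bigr)(t)\,dt \ \in \cV_j .
\]
By \eqref{eq:three} there are unique numbers $z_j^r,\alpha_j^r$ such that
\[
\varphi_j^r(t_k') = z_j^r\,\epsilon_j(k) + \alpha_j^r\,\gamma_j(k), \qquad k \in \ZZ .
\]
A content changes only in the windows of its own bank. In particular, $z_j^0=\xi^j$ for $j \le d$. Hence there is a sequence $(\xi_r)$ with $\xi_0=\xi$ such that, for each $r$, the vector $z^r$ consists of $\xi_r$ and $\xi_{r+1}$ in their respective banks.

At a test index $k$ of step $r$ we have $s(t_k') = \sum_j\varphi_j^r(t_k')$. For the two indices of a given row, \eqref{eq:test} yields
\[
0 \le s(t_k') + s(t'_{k'}) = 2\sum_jc_jz_j^r .
\]
Thus $(\xi_r)$ solves \eqref{eq:rec}.

(c) Let $(\xi_r)$ be a solution in $[0,1]^d$, and put $\xi_{-1}=0$. On $W_r'$, with $i$ its bank, set $\mu_i = \nu_r-\nu$. Here $\nu$ is chosen by \eqref{eq:write} so that $\|\nu\|_\infty \le \Gamma$ and $\Psi_r\nu$ is the combination of the $U_j$ in that bank with coefficients $\xi_{r+1}-\xi_{r-1}$. Set $\mu_i=0$ elsewhere. Then $\mu_i \ge 0$. The changes telescope, so that outside the intervals $W_r'$ we have
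\[
\sum_{j \le d}\xi^jU_j - \sum_i\kappa_i*(\mu_i-\mu_i^*) = \sum_jz_jU_j .
\]
The vector $z \in [0,1]^J$ consists of $\xi_r,\xi_{r+1}$ between $W_r'$ and $W'_{r+1}$, and of $\xi_0,\xi_{-1}$ before $W_0'$. In particular, $s-CZ-\mu_1-\mu_2$ is bounded on $[0,\infty)$, uniformly in $\xi$, in the solution, and in $C$.

On each interval $|t-2\pi k|<2\pi/3$ the $\mu_i$ vanish, and $s-CZ$ is a trigonometric polynomial from a fixed bounded subset of a finite-dimensional space. Its derivative vanishes at the four points of $\Sigma$ in this interval. Its value is $0$ at $2\pi k\pm\vartheta_1$, and is
\[
M_k+\sum_jz_j\epsilon_j(k)
\]
at $2\pi k\pm\vartheta_2$. This last value is nonnegative, by \eqref{eq:test} if $k \in \cI$ and by the choice of $M$ otherwise. Taylor's formula near $\Sigma$ and boundedness away from $\Sigma$ now give
\[
s-CZ-\mu_1-\mu_2 \ge -C'\operatorname{dist}(t,\Sigma)^2
\]
with a uniform constant $C'$. By Lemma~\ref{lem:interp}(a), $Z$ dominates a positive multiple of $\operatorname{dist}(t,\Sigma)^2$. So one large $C$ gives \eqref{eq:conv} in all cases.
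\end{proof}

We can now state the main result.

\begin{thm}
\label{thm:main}
There is an integer $n_0$ with the following property. Let \eqref{eq:sys} have rational data, with $(A,B)$ controllable and with largest controllability index at least $n_0$. Then an algorithm assigns to each input of a universal register machine a simplex $\cS$ with rational vertices and an exit facet $\cF_0$, such that the invariance conditions are strictly solvable and:
\begin{enumerate}
\item If the machine halts, then $\reach$ by piecewise affine feedback.
\item If the machine does not halt, then $\cS$ contains a trapped state.
\end{enumerate}
Hence, for this fixed system, solvability of RCP is undecidable, both by open-loop controls and by piecewise affine feedback. This applies in particular to $D^ny=u$ for every $n \ge n_0$.
\end{thm}

\begin{proof}
Apart from $\xi$, the objects in \eqref{eq:kernels} and \eqref{eq:g} are finitely many fixed rational data. Let $\Omega$ be the set of all their positive frequencies, and put $n_0 = 2|\Omega|+2$. Let $(A_0,B_0)$ be the Brunovsk\'y form of $(A,B)$, with its longest chain first.

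From an input of the machine, compute $\xi$ by Lemma~\ref{lem:rec}, then $g_\xi$, and then the simplex and the integer $L$ of Section~\ref{sec:conditions}. By Lemma~\ref{lem:rec} and Theorem~\ref{thm:conv}, inequality \eqref{eq:conv} has no solution exactly when the machine halts. Theorem~\ref{thm:criterion} gives (1) and (2) for system \eqref{eq:shift}.

Subtracting a multiple of the identity from $A_0$ does not change the controllability indices. Also, $a$ can be removed by a rational translation of $x$ and $u$, since $[A~B]$ has rank $n$. By Brunovsk\'y's theorem \cite{BRUNOV}, controllable pairs with the same indices differ by a change of state coordinates and an invertible linear feedback transformation. These are computed by linear algebra over $\QQ$. We thus obtain a rational affine transformation taking \eqref{eq:shift} to \eqref{eq:sys}. It preserves rational simplices, strict invariance conditions, trapped states, and piecewise affine solutions of Problem~\ref{prob0}. The image of our simplex is the required $\cS$.
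\end{proof}

To compare with \cite{BG}, call a list of $n$-simplices $\cS^1,\ldots,\cS^N$ with union $\cS$ a {\em reach cover} if RCP is solvable by affine feedback on each $\cS^k$, with an exit facet contained in $\cF_0 \cup \cS^1 \cup \cdots \cup \cS^{k-1}$. The subdivision algorithm of \cite{BG} produces a reach cover with one simplex more than the number of reach control indices. Thus $N \le n/2+1$ there.

\begin{cor}
\label{cor:cover}
Fix a system as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(a)] No first-order formula in the vertices, built from polynomial inequalities with rational coefficients, characterizes solvability of RCP by open-loop controls or by piecewise affine feedback.
\item[(b)] For every computable function $N(\cS)$ there is a simplex $\cS$ with rational vertices that is solvable by piecewise affine feedback and has no reach cover with at most $N(\cS)$ simplices.
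\end{enumerate}
\end{cor}

\begin{proof}
The first-order theory of the real field is decidable \cite{TARSKI}, which gives (a). An affine feedback solves RCP if and only if it satisfies the invariance conditions at the vertices and has no closed-loop equilibrium in the simplex \cite{HVS06,RB06}. So the existence of a reach cover of a given size is a first-order sentence. A reach cover excludes trapped states, by induction on $k$. If (b) failed, testing all sizes up to $N(\cS)$ on the simplices of Theorem~\ref{thm:main} would decide halting.
\end{proof}

\begin{rem}
One input is the least possible number. With no input the vector field is affine, and the criterion just quoted decides the problem. In our single-input instances, $\cG$ lies on a line and meets the relative interior of the face $\cF_0 \cap \cdots \cap \cF_3$, which has dimension $n-4>1$. Thus $\cG$ is not a face, in agreement with \cite{BG}.
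\end{rem}

\section{Examples}
\label{sec:examples}

\subsection{Example 1}
We illustrate Theorem~\ref{thm:criterion} with $\kappa_1=\sin t$, $\kappa_2=\sin 2t$, and $g = 1-c\sin t$, where $c \ge 0$ is rational. Take $n=n_1=6$, so that $\Pi(s) = s(s^2+1)(s^2+4)$. The four facets through the origin are given by
\begin{align*}
\lambda_0 &= x_5 - cx_4 + 5x_3 - 4cx_2 + 4x_1, & \lambda_1 &= x_6+6x_4+8x_2,\\
\lambda_2 &= x_6+7x_4+6x_2, & \lambda_3 &= x_6+5x_4+4x_2 .
\end{align*}
Complete the simplex and choose $L$ as in Section~\ref{sec:conditions}. If $c \le 1$, then $\mu_1=\mu_2=0$ solves \eqref{eq:conv}, so there is a trapped state. If $c>1$, then $g$ is negative near $\pi/2$ while both kernels are nonnegative on $[0,\pi/2]$, so \eqref{eq:conv} has no solution. Therefore RCP for \eqref{eq:shift} is solvable exactly when $c>1$.

\subsection{Example 2}
We illustrate a test with two registers, $p_1=5$ and $p_2=7$. For the row $z_1-z_2 \ge 0$ at step $r=0$, the test indices are $k=6$ and $k'=29$. With $\beta = \alpha_1\cos\frac{2\pi}5+\alpha_2\cos\frac{2\pi}7$, the sampled constraints read
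\[
z_1-z_2+\beta \ge 0, \qquad z_1-z_2-\beta \ge 0 .
\]
They imply the desired row whatever was written in the registers. For the intended content $z_1U_1+z_2U_2$ we have $\beta=0$, and they are equivalent to that row.

\section{Conclusion}

We have shown that RCP on a single simplex is undecidable for every controllable rational system with a sufficiently large controllability index. Some restriction, such as the assumption on equilibria in \cite{MEB10,BG}, is therefore unavoidable in any finite test for solvability by open-loop controls or piecewise affine feedback. The constant $n_0$ in our construction is very large, and we have not tried to reduce it. The theorem concerns exact solvability. It makes no claim about continuous state feedback, or about versions of the problem that allow a margin of error.

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:rec}]
The instructions of the machine are increments and zero tests with decrement, and its halting problem is undecidable \cite{MINSKY}. Following \cite{CONWAY}, assign distinct odd primes to its states and counters, and let $N$ be their product. Encode a configuration by the product of the prime of its state, the primes of the counters raised to their contents, and an arbitrary power of $2$.

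The residue modulo $N$ determines the state and the outcome of each zero test. So one step is multiplication by a rational number that depends only on this residue. Include in each multiplier enough factors of $2$ to make it at least $2$. Use the multiplier $2$ for residues that encode a halted configuration or no configuration. We obtain a map on the positive integers,
\[
G(j) = \rho_c\,j \quad \text{for } j \equiv c \pmod N, \qquad \rho_c \ge 2, \quad N\rho_c \in \ZZ .
\]
Let $H$ be the set of multiples of the prime of the halting state. An input determines an integer $j_0$, and the machine halts if and only if the orbit of $j_0$ under $G$ meets $H$.

Put $a_j = 2^{j-G(j)}$ and $b_j = 20^{j-G(j)}$. Both lie in $(0,\frac12]$. Let $\theta_j=0$ for $j \in H$ and $\theta_j=1$ otherwise. Each of these sequences, and the constant sequence $1$, is a sum of sequences supported on single residue classes, each of which is multiplied by a fixed rational number when $j$ increases by $N$. Collect $N$ consecutive values of all the summands in a vector $\zeta_j$. Its entries lie in $[0,1]$, it obeys a fixed rational linear recurrence, and $\zeta_{j_0}$ is computable. The numbers $a_j,b_j,\theta_j,1$ are fixed linear forms in $\zeta_j$.

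Adjoin unknowns $e_j,w_j,y_j$ for $j \ge j_0$, all equal to $1$ at $j_0$, subject to
\begin{gather}
0 \le e_j \le \theta_j, \qquad e_j \ge 2w_j-1, \qquad y_j \ge 0, \label{eq:a}\\
|w_{j+1}-2w_j| \le 2e_j, \qquad |w_{j+1}-2a_j| \le 1-e_j, \label{eq:b}\\
y_{j+1} \le 20(y_j-e_j/2), \qquad y_{j+1} \le 20(y_j-e_j+b_j). \label{eq:c}
\end{gather}
Let $j^+$ be the least orbit point with $j^+ \ge j$. Let $e_j^*$ be the indicator of the orbit, and put $w_j^* = 2^{j-j^+}$ and $y_j^* = 20^{j-j^+}$. These numbers lie in $[0,1]$ and satisfy all the constraints, except that $e_j^* \le \theta_j$ fails at orbit points in $H$. When $e_j^*=0$, the first inequalities in \eqref{eq:b} and \eqref{eq:c} are equalities. When $e_j^*=1$, the second ones are. Also $e_j^* = \max(0,2w_j^*-1)$.

We show that every solution has $e=e^*$. Let $\delta$ denote the difference from the starred value, and write $e_j = \max(0,2w_j-1)+\varepsilon_j$ with $\varepsilon_j \ge 0$. Then $|\delta e_j-\varepsilon_j| \le 2|\delta w_j|$. Subtracting the equalities just noted from the corresponding inequalities gives, in both cases,
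\begin{align*}
|\delta w_{j+1}| &\le 2|\delta w_j|+2|\delta e_j| \le 6|\delta w_j|+2\varepsilon_j,\\
\delta y_{j+1} &\le 20\bigl(\delta y_j-\varepsilon_j/2+2|\delta w_j|\bigr).
\end{align*}
Hence $V_j = \delta y_j+4|\delta w_j|$ satisfies
\[
V_{j_0}=0, \qquad V_{j+1} \le 20V_j-2\varepsilon_j .
\]
If some $\varepsilon_j$ were positive, then $V_j \to -\infty$. But $V_j \ge -1$, since $y_j \ge 0$ and $y_j^* \le 1$. So all $\varepsilon_j$ vanish. It follows that $\delta w=0$ and $e=e^*$. Thus there is no solution if the orbit meets $H$, and there is a solution with entries in $[0,1]$ otherwise.

Take $\xi_r = (\zeta_j,e_j,w_j,y_j)$ with $j=j_0+r$. The recurrence for $\zeta$ and \eqref{eq:a}--\eqref{eq:c} form a fixed finite system of homogeneous rational linear inequalities in $(\xi_r,\xi_{r+1})$. Clear denominators. Replace each variable by sufficiently many copies, constrained to be equal, and write each integer multiple of a variable as a signed sum of distinct copies. All coefficients then lie in $\{0,1,-1\}$.
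\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:interp}]
The field $\FF$ is a real subfield of a cyclotomic field, so all its embeddings are real. Together they map $\FF$ onto a dense subset of $\RR^{[\FF:\QQ]}$. We can therefore choose distinct $\beta_1,\beta_2 \in \FF \cap (\cos\frac{\pi}{2K},1)$ whose images under every other embedding have absolute value greater than $1$.

Write $\beta_i = \cos(\vartheta_i/K)$ with $\vartheta_i \in (0,\pi/2)$. Put $c_i = \cos\vartheta_i = T_K(\beta_i)$, where $T_K$ is the Chebyshev polynomial. Every other embedding maps $c_i$ outside $[-1,1]$. Hence $c_i$ generates $\FF$, and it is the only root in $[-1,1]$ of its minimal polynomial $m_i$. In particular $m_1$ and $m_2$ are coprime.

(a) Take $Z(t) = m_1(\cos t)^2\,m_2(\cos t)^2$. Its zeros are exactly the points of $\Sigma$. They have order two because $m_i'(c_i) \ne 0$ and $\sin\vartheta_i \ne 0$.

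(b) The $\QQ$-linear map
\[
\QQ[X] \to \FF^4, \qquad q \mapsto \bigl(q(c_1),q'(c_1),q(c_2),q'(c_2)\bigr)
\]
has kernel $(m_1^2m_2^2)$, of codimension $4[\FF:\QQ]$. It is therefore onto. For each $\alpha \in \FF$ choose $q_\alpha$ with image $(\alpha,0,\alpha,0)$. Then $q_\alpha(\cos t)$ is rational, and has value $\alpha$ and derivative zero on $\Sigma$. To obtain $\widetilde\varphi$, replace each coefficient $\alpha$ of $\varphi$ by $q_\alpha(\cos t)$.

(c) Let $R = (T_K-c_1)(T_K-c_2) \in \FF[X]$. We have $t \in \Sigma$ exactly when $\cos(t/K)$ is a root of $R$, and $\beta_i$ is a simple root. Let $\ell_i \in \cT$ be the polynomial
\[
\frac{R(X)}{(X-\beta_i)R'(\beta_i)}
\]
evaluated at $X=\cos(t/K)$. It equals $1$ on $\pm\vartheta_i+2\pi K\ZZ$ and $0$ on the rest of $\Sigma$. Then $\chi_i = 3\ell_i^2-2\ell_i^3$ has the same values on $\Sigma$, and its derivative vanishes there.
\end{proof}

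\end{document}
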